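# Beyond the 1/N Law: A One-Unit FastICA Refinement That Is Rate-Optimal for Csörgő–Révész Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The interference left by FastICA normally decays as $1/N$ in the data length $N$. Tichavský, Koldovský and Oja noticed that binary sources are an exception for the one-unit algorithm. This paper asks how fast the decay can be for other sources when the nonlinearity is chosen from the data. We consider a noiseless mixture of a fixed number of i.i.d. sources with finite fourth moments, and assume a root-$N$ consistent initial estimate. A tuning-free refinement, made of $O(\log^3N)$ one-unit steps with shifted and rescaled tanh nonlinearities, has interference bounded in probability by an explicit functional of the source quantiles. For every density satisfying the Csörgő–Révész condition, including all log-concave and all beta densities, the bound is optimal up to a constant, even among estimators that know the source distributions. For the arcsine ("Sinus") source, the signal-to-interference ratio grows as $N^4$ instead of $N$.

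## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures, and FastICA is among its standard algorithms. In [1], the asymptotic variance of the off-diagonal gain of one-unit FastICA with nonlinearity $g$ is given as

$$\frac1N\,\frac{\beta-\mu^2}{(\mu-\rho)^2},\qquad \mu=E[sg(s)],\quad \rho=E[g'(s)],\quad \beta=E[g^2(s)].\tag{1}$$

It is remarked there that (1) vanishes for binary (BPSK) sources. Since $\beta-\mu^2=E[(g(s)-\mu s)^2]$, a fixed analytic nonlinear $g$ can have this property only for discrete sources. However, the Smart FastICA of [1] chooses $g$ after seeing a first estimate of the source. How much faster than $1/N$ can such a refinement make the interference decay, and can any other method beat it?

For sources with finite Fisher information, methods that attain the Cramér–Rao bound are studied in [2, 3]. Separation methods have also been designed for discrete sources [4] and bounded sources [5, 6]. The rates produced by power-law edges of a density are classical in location estimation [7] and regression [8].

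Adaptation to an unknown irregular density is more recent. Results exist for symmetric location problems up to logarithmic factors [9, 10], and for regression with symmetric log-concave errors [11]. Closest to this paper, Wang and Gao [12] attain the known-density rate for the location of every symmetric log-concave density, with no logarithmic loss. They express it through dyadic quantile gaps, and our functional (6) is a close relative of theirs.

Here the known-density rate is attained in blind separation, by ordinary FastICA steps and with no logarithmic loss. Neither symmetry nor unimodality is needed, and the density may be unbounded.

## 2. DATA MODEL AND THE METHOD

The data are $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is a nonsingular $d\times d$ matrix, $d\ge2$. The $N$ columns of $\mathbf S$ are i.i.d. copies of $(s_1,\dots,s_d)^T$, whose components are independent, with zero mean and unit variance. The source to be extracted is labelled $s_1$. Its distribution function is $F$ and its quantile function is $Q$.

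### 2.1. Preprocessing

Let $\mathbf Z=\widehat{\mathbf C}^{-1/2}(\mathbf X-\overline{\mathbf X})$, where $\widehat{\mathbf C}$ is the sample covariance matrix. Let $\mathbf u\in\mathbb R^N$ be the first source, centred and divided by its sample standard deviation $\hat\sigma$. Then $\|\mathbf u\|^2=N$, and $\mathbf u=\mathbf Z^T\mathbf w_*$ for a unit vector $\mathbf w_*$.

### 2.2. The one-unit step

For a unit vector $\mathbf w$ put $\mathbf y=\mathbf Z^T\mathbf w$. Up to sign, the FastICA step is

$$R=\sum_t g'(y_t),\qquad \mathbf w^+=\mathbf w-\mathbf Zg(\mathbf y)/R,\qquad \mathbf w\leftarrow\mathbf w^+/\|\mathbf w^+\|.\tag{2}$$

### 2.3. Measure of the separation quality

An estimated source has the form $\sum_\ell G_\ell(s_\ell-\bar s_\ell)$. Its interference-to-signal ratio is

$$\mathrm{ISR}=1/\mathrm{SIR}=\sum_{\ell\ge2}G_\ell^2/G_1^2.\tag{3}$$

Unlike in [1], no expectations are taken in (3). All rates below hold in probability.

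## 3. EDGE REFINEMENT

Write $y_{[1]}\ge\dots\ge y_{[N]}$ for the ordered entries of $\mathbf y$, and put

$$\Delta_n(\mathbf y)=y_{[n]}-y_{[2n]},\qquad \varphi(x)=1+\tanh x.$$

For a power of two $K\le N/2$, let $\varepsilon=K^{-1/30}$, and let $\mathcal N_K$ be the set of powers of two in $[K,N/2]$.

A **run at level $K$** starts from a unit vector with $r=r_0:=1/(\varepsilon\sqrt N)$. It makes $L$ steps (2) of the following two kinds.

*Zoom step.* If $\Delta_n(\mathbf y)\le rn^{2/5}$ for some $n\in\mathcal N_K$, take the largest such $n$, use

$$g(x)=\frac1H\,\varphi\Big(\frac{x-y_{[n]}}H\Big),\qquad H=rn^{2/5},\tag{4}$$

and then halve $r$.

*Pooled step.* From the first time that there is no such $n$, every remaining step uses

$$g(x)=\sum_{n\in\mathcal N_K}\frac1{\Delta_n(\mathbf y)}\,\varphi\Big(\frac{x-y_{[n]}}{\Delta_n(\mathbf y)}\Big),\tag{5}$$

recomputed from the current $\mathbf y$.

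The run is abandoned if some step has $R<N/\varepsilon^2$ or divides by zero. Otherwise it returns the last $\mathbf w$ and the last $R$. The number $R$ plays the part of the estimated SIR in Smart FastICA.

Given an initial estimate $\mathbf w_0$, the complete refinement proceeds as follows.

1. For each $K$ form up to three candidates: $(\mathbf w_0,N)$, the result of the run from $\mathbf w_0$, and the result of the run from $-\mathbf w_0$ with its vector negated. Keep a candidate $(\mathbf w_K,R_K)$ with the largest $R$.
2. Form the cube with centre $\mathbf w_K$ and half-side $\lambda_K=K(2^{-L}N^{-1/2}+R_K^{-1/2})$.
3. Intersect the cubes in order of decreasing $K$, stopping before the intersection becomes empty. Output the centre of the resulting box, normalized.

Step 3 is the intersection-of-confidence-intervals rule [13]. In total there are at most $2L\log_2N$ steps (2), each costing $O(N(d+\log N))$ operations.

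## 4. ANALYSIS

For $0<p\le1/32$ define, with the convention $1/0=\infty$,

$$J(p)=1+\int_p^{1/32}\Big[\frac1{(Q(16x)-Q(x))^2}+\frac1{(Q(1-x)-Q(1-16x))^2}\Big]dx.\tag{6}$$

The first result imposes no regularity on the distribution of $s_1$.

**Proposition 1.** *Assume that (i) $Es_\ell^4\le m_4$ for $\ell\ge2$, and (ii) with probability at least $1-\delta$, the matrix $\widehat{\mathbf C}$ is nonsingular and $\min_\pm\|\mathbf w_0\pm\mathbf w_*\|\le B_0/\sqrt N$.*

*Then there are $C$ and $N_0$, depending only on $d,m_4,\delta,B_0$, with the following property. For $N\ge N_0$, with probability at least $1-2\delta$, the refinement satisfies*

$$\mathrm{ISR}\le\frac CN\Big[\frac1{J(C/N)}+4^{-L}\Big]\qquad\text{for all }L\ge1.\tag{7}$$

**Proof:** See Appendix, A–G.

The vector $\mathbf w_0$ may depend on the same data in any way. Under the usual nondegeneracy conditions, symmetric FastICA supplies (ii) when it converges to the correct solution [1, 14].

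Now let $s_1$ have a density $f$ that is positive and locally Lipschitz on an open interval, possibly unbounded, and zero outside it. The *Csörgő–Révész condition* [15] is

$$\Gamma:=\operatorname{ess\,sup}\ \min(F,1-F)\,|f'|/f^2<\infty,\tag{8}$$

the supremum being over that interval. Put $q(x)=f(Q(x))$ and

$$\kappa(p)=\int_p^{1-p}\Big(\frac{q(x)}{x(1-x)}\Big)^2dx.\tag{9}$$

For a log-concave $f$ the function $q$ is concave, so $\Gamma\le1$. All beta and gamma densities also satisfy (8).

**Proposition 2.** *Assume (8).*

*(a) If $s_2,\dots,s_d$ have finite fourth moments, $\min_\pm\|\mathbf w_0\pm\mathbf w_*\|=O_p(N^{-1/2})$ and $L=\lceil\log^2N\rceil$, then the refinement has*

$$\mathrm{ISR}=O_p\Big(\frac1{N\kappa(1/N)}\Big).$$

*(b) For every $\delta\in(0,1)$ there is $c=c(\delta,\Gamma)>0$ with the following property. For $N\ge64$ and any estimator, even one that knows all source distributions, there is a mixing matrix for which*

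$$P\Big(\mathrm{ISR}\ge\frac c{N\kappa(1/N)}\Big)\ge1-\delta.$$

**Proof:** See Appendix, H. The matrices used in (b) lie within $O(N^{-1/2})$ of the identity, so the bound is not caused by permutation ambiguity or by the lack of an initial estimate.

Three comments are in order.

(1) Suppose $s_1$ has an atom at an endpoint of its support. Then $J(C/N)=\infty$ for large $N$, and (7) gives *exact* separation from a finite record as $L\to\infty$. The BPSK exception thus extends to all finite alphabets and to clipped signals.

(2) The one-unit form is essential. If two outputs with zero sample correlation both had $\mathrm{ISR}=o_p(1/N)$, the sample correlation of their sources would be $o_p(N^{-1/2})$, contrary to the central limit theorem. This is the known cost of the orthogonality constraint [16].

(3) The refinement exploits only the edges of a distribution. Interior cusps, such as that of the generalized Gaussian density with $\alpha\le1/2$, violate (8), and no optimality is claimed for them.

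## 5. EXAMPLES OF UTILIZATION

Suppose that (8) holds and that $f$ is of order $z^{a-1}$ at distance $z$ from an endpoint. Then $q$ is of order $x^{1-1/a}$ at tail probability $x$. That edge therefore contributes a term of order $\int_{1/N}^{1/2}x^{-2/a}dx$ to $\kappa(1/N)$. The unbounded tails in the table contribute $O(1)$.

| Source | $a$ | Optimal order of SIR |
|---|---|---|
| Sinus (arcsine), $\chi_1^2$ | $1/2$ | $N^4$ |
| uniform, exponential | $1$ | $N^2$ |
| semicircle | $3/2$ | $N^{4/3}$ |
| Rayleigh, Beta(2,2) | $2$ | $N\log N$ |
| Laplace, Gaussian | no edge | $N$ |

Under the assumptions of Proposition 2(a), one algorithm attains every row without knowing which applies.

The sources in Example 2 of [1] satisfy the moment assumption. For its Sinus component, (1) predicts a gain of 10 dB per decade of data length, whereas the optimal gain is 40 dB per decade. These are statements about rates. The constants in the proof are large, and no simulations at moderate $N$ are reported here.

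## 6. APPENDIX – PROOFS

In A–G, the positive constants $B,C,c$ depend only on $d,m_4,\delta,B_0$, and $C,c$ may change between occurrences. In B–F we take $K\ge K_0$, where the power of two $K_0$ is so large that each quantity $C\varepsilon$ is as small as required. We treat the run started near $\mathbf w_*$. The other run is the same with $-\mathbf u$ in place of $\mathbf u$.

### A. Regularity of the interference

Condition on the first source and number the samples so that $u_1\ge\dots\ge u_N$. The vectors $\xi_t\in\mathbb R^{d-1}$ of the other sources remain i.i.d. Put

$$\gamma=\frac1N\sum_tu_t\xi_t,\qquad \eta_t=\bar\xi+\gamma u_t,\qquad v_t=T(\xi_t-\eta_t),$$

where $T=(N^{-1}\sum_t\xi_t\xi_t^T-\bar\xi\bar\xi^T-\gamma\gamma^T)^{-1/2}$. After a rotation, which does not affect a run, the columns of $\mathbf Z$ are $(u_t,v_t)$ and $\mathbf w_*$ is the first coordinate vector.

Write $\Delta_n=\Delta_n(\mathbf u)$ and

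$$\Lambda=\Lambda_K=\sum_{n\in\mathcal N_K}n/\Delta_n^2.$$

If $\Lambda<\infty$, let $g_*$ be the function (5) built from $\mathbf u$.

We claim that for large $B$ and $N$, the following hold with probability at least $1-\delta/4$. First, $\|T-\mathbf I\|+\|\gamma\|\le B/\sqrt N$. Second, for all $k\le N$,

$$\|v_k\|\le Bk^{1/3},\quad \Big\|\sum_{t\le k}v_t\Big\|\le Bk^{8/15},\quad \Big\|\sum_{t\le k}(v_tv_t^T-\mathbf I)\Big\|\le Bk^{8/15}.\tag{10}$$

Third, for all $K$ with $\Lambda_K<\infty$,

$$\Big\|\sum_tg_*(u_t)v_t\Big\|\le B\varepsilon^{-1}\|g_*(\mathbf u)\|.\tag{11}$$

Consider (10) with $\xi_t$ in place of $v_t$. The first bound fails with probability $O(B^{-4}\sum_kk^{-4/3})$. By Kolmogorov's inequality on dyadic ranges of $k$, the other two fail with probability $O(B^{-2}\sum_j2^{-j/15})$.

By Chebyshev's inequality, $\bar\xi$, $\gamma$ and $T-\mathbf I$ are $O_p(N^{-1/2})$, uniformly in $\mathbf u$. Hence $\sum_t\|\eta_t\|^2=O_p(1)$. By Cauchy–Schwarz, passing from $\xi_t$ to $v_t$ changes the two partial sums by at most $C\sqrt k$. Also $\|v_k\|\le C(1+\|\xi_k\|)$. This proves (10).

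The sum in (11) equals $T\sum_ta_t\xi_t$, where $\mathbf a$ is the projection of $g_*(\mathbf u)$ orthogonal to $\mathbf 1$ and $\mathbf u$. Chebyshev's inequality bounds the failure probability by $O(B^{-2}K^{-1/15})$, which is summable over powers of two.

Steps B–F are deterministic consequences of (10) and (11).

### B. The step in coordinates

Write $\mathbf w=w_1(1,\theta)$ and $e=\|\theta\|$. We shall maintain $w_1>0$ and $e\le r_0\le1$, so that $w_1\ge1/\sqrt2$. Initially $e\le2B_0/\sqrt N\le r_0$.

Divide the output by $w_1$. From now on,

$$y_t=u_t+\tau_t,\qquad \tau_t=\theta^Tv_t,\qquad |\tau_t|\le Bet^{1/3}.$$

This rescaling replaces $r$ by $r'=r/w_1\in[r,\sqrt2r]$ in the zoom rule and changes $R$ by a factor of at most 2. Step (2) becomes

$$\theta^+=\frac{\theta-R^{-1}\sum_tg(y_t)v_t}{1-R^{-1}\sum_tg(y_t)u_t}.\tag{12}$$

### C. Stability of order statistics

**Lemma 1.** *Let $n\in\mathcal N_K$. Suppose that $\max(\Delta_m,\Delta_m(\mathbf y))>3Bem^{1/3}$ for all $m\in\mathcal N_K$ with $m>n$. Then $|y_{[k]}-u_k|\le2Ben^{1/3}$ for $k\le2n$.*

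*Proof.* The first $k$ entries of $\mathbf y$ show that $y_{[k]}\ge u_k-Bek^{1/3}$ for every $k$.

Suppose that $y_t\ge y_{[2n]}$ for some $t\ge4n$. Choose the power of two $m$ with $2m\le t<4m$. Then $m\ge2n$, so

$$y_{[m]}\le y_t\le u_{2m}+Be(4m)^{1/3}.$$

Combining this with the lower bounds for $y_{[m]}$ and $y_{[2m]}$ shows that both $\Delta_m$ and $\Delta_m(\mathbf y)$ are at most $3Bem^{1/3}$, a contradiction.

So the $2n$ largest entries all have $t<4n$. For these, $|\tau_t|\le2Ben^{1/3}$, which gives the upper bound. ∎

### D. A single tanh unit

Fix $n\in\mathcal N_K$ and $h>0$, and put

$$D_t=(u_n-u_t)_+/h,\qquad \omega_t=\exp(-D_t),\qquad M=\sum_t\omega_t\ge n.$$

**Lemma 2.** *Let $\chi(-\infty)=0$ and $|\chi'(x)|\le h^{-1}\exp(-|x-u_n|/h)$. If $Y_t=v_t$ or $Y_t=v_tv_t^T-\mathbf I$, then $\|\sum_t\chi(u_t)Y_t\|\le2BM^{8/15}$.*

*Proof.* With $k(x)=\#\{t:u_t>x\}$, the sum equals $\int\chi'(x)\sum_{t\le k(x)}Y_t\,dx$. By (10) its norm is at most $2B\,E[k(\zeta)^{8/15}]$, where $\zeta$ is a Laplace variable with centre $u_n$ and scale $h$. Now apply Jensen's inequality and $Ek(\zeta)=\sum_tP(\zeta<u_t)\le M$. ∎

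**Lemma 3.** *Let $\psi(x)=\varphi((x-y_{[n]})/H)$ and $R_\psi=\sum_t\psi'(y_t)$. Suppose that*

$$|H-h|\le h/4,\quad \Delta_n(\mathbf y)\le H,\quad |y_{[n]}-u_n|\le h,\quad |\tau_t|\le C\varepsilon h(1+D_t)\ \text{ for all }t.\tag{13}$$

*Then $\psi(y_t)\le C\omega_t$, $\ cn/h\le R_\psi\le CM/h$, and*

$$\Big\|\sum_t\psi(y_t)v_t-\sum_t\psi(u_t)v_t-R_\psi\theta\Big\|\le C\varepsilon eM/h.\tag{14}$$

*Proof.* At least $n$ entries of $\mathbf y$ lie within $H$ of $y_{[n]}$, so $R_\psi\ge n\varphi'(1)/H$.

The functions $\varphi,\varphi',|\varphi''|$ are at most $8\exp(2\min(x,0))$. Hence (13) gives, for $x$ between $u_t$ and $y_t$,

$$\psi(x)+h\psi'(x)+h^2|\psi''(x)|\le C\exp(-3D_t/2).$$

This proves the two upper bounds. It also shows that $\psi'$ varies by at most $C\varepsilon\omega_t/h$ between $u_t$ and $y_t$. The left side of (14) is therefore at most

$$e\Big\|\sum_t\psi'(u_t)(v_tv_t^T-\mathbf I)\Big\|+\frac{C\varepsilon e}h\sum_t\omega_t(1+\|v_t\|^2).$$

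Lemma 2, applied to a constant multiple of $h\psi'$, bounds the first term by $CeM^{8/15}/h\le C\varepsilon eM/h$.

For the second term, $\omega_t$ is nonincreasing in $t$, and $\sum_{t\le k}\|v_t\|^2\le Ck$ by (10). Summation by parts bounds the last sum by $CM$. ∎

### E. Zoom steps

Assume inductively that $e\le r$. Then $em^{1/3}\le\varepsilon^2r'm^{2/5}$ for all $m\ge K$.

Let $n$ be the selected index and $h=H=r'n^{2/5}$. All larger $m\in\mathcal N_K$ have $\Delta_m(\mathbf y)>r'm^{2/5}$. Lemma 1 thus applies to $n$ and to each such $m$. It gives

$$|y_{[n]}-u_n|\le h,\qquad \Delta_m\ge\tfrac12r'm^{2/5}\quad(m>n).$$

For $t\ge4n$, choose $m$ with $2m\le t<4m$. Then $u_n-u_t\ge\Delta_m$, so $D_t\ge c(t/n)^{2/5}$. It follows that $M\le Cn$. Moreover, for every $t$,

$$|\tau_t|\le B\varepsilon^2r'\max(t,n)^{2/5}\le C\varepsilon h(1+D_t),$$

so (13) holds.

By Lemma 2, $\|\sum_t\psi(u_t)v_t\|\le Cn^{8/15}$. By Lemma 3, the numerator of (12) has norm at most

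$$C\varepsilon e+Chn^{-7/15}\le C\varepsilon r.$$

Since $\|\psi(\mathbf y)\|\le C\sqrt n$, the denominator differs from 1 by at most

$$Ch\sqrt{N/n}\le Cr\sqrt N K^{-1/10}\le C\varepsilon^2.$$

Thus $\|\theta^+\|\le r/2$, which closes the induction. Finally,

$$R\ge cn/h^2\ge c\,\varepsilon^{-6}r^{-2}\ge c\,\varepsilon^{-4}N,\tag{15}$$

so the run is not abandoned at a zoom step.

### F. Pooled steps

At the first pooled step, Lemma 1 gives $\Delta_n\ge rn^{2/5}/2$ for all $n\in\mathcal N_K$. Put $r_*=\min_n\Delta_nn^{-2/5}$. Then $\Lambda<\infty$ and

$$e\le2r_*,\qquad \Lambda^{-1/2}\le\varepsilon^3r_*.\tag{16}$$

The second inequality comes from the term of $\Lambda$ at the minimizing $n$.

Consider any pooled step with $e\le2r_*$. Then $en^{1/3}\le2\varepsilon^2\Delta_n$ for all $n\in\mathcal N_K$, and Lemma 1 gives

$$|y_{[n]}-u_n|+|\Delta_n(\mathbf y)-\Delta_n|\le Cen^{1/3}\le C\varepsilon\Delta_n.\tag{17}$$

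For $t<4n$ we have $|\tau_t|\le C\varepsilon\Delta_n$. For $t\ge4n$ and $2m\le t<4m$ we have $|\tau_t|\le C\varepsilon\Delta_m\le C\varepsilon(u_n-u_t)$. So (13) holds for every $n$, with $h=\Delta_n$ and $H=\Delta_n(\mathbf y)$. Denote the corresponding weights by $\omega_{nt}$ and their sum by $M_n$.

*Combining the scales.* We first prove the Hardy-type inequality

$$\sum_t\Big(\sum_n\frac{\omega_{nt}^{1/2}}{\Delta_n}\Big)^2\le C\Lambda.\tag{18}$$

Let $m\in\mathcal N_K$ and $2m\le t<4m$. For $n\le m$ put $E_n=u_n-u_{2m}$. Then

$$\omega_{nt}^{1/2}/\Delta_n\le\exp(-E_n/(2\Delta_n))/\Delta_n\le C\Delta_n/E_n^2.$$

We have $E_m=\Delta_m$, and $\Delta_n/E_n^2\le1/E_{2n}-1/E_n$ for $n<m$. By telescoping, the inner sum in (18) is at most $C\sum_{n\ge m}1/\Delta_n$. For $t<2K$ the same bound holds with $m=K$. By Cauchy–Schwarz,

$$\Big(\sum_{n\ge m}1/\Delta_n\Big)^2\le Cm^{-1/2}\sum_{n\ge m}n^{1/2}/\Delta_n^2.$$

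Multiplying by $4m$ and summing over $m\in\mathcal N_K$ proves (18).

From (18) and Lemma 3 we obtain

$$\sum_nM_n/\Delta_n^2\le C\Lambda,\qquad \|g(\mathbf y)\|^2+\|g_*(\mathbf u)\|^2\le C\Lambda,\qquad c\Lambda\le R\le C\Lambda,\tag{19}$$

$$\Big\|\sum_tg(y_t)v_t-\sum_tg(u_t)v_t-R\theta\Big\|\le C\varepsilon e\Lambda.\tag{20}$$

*Dependence of $g$ on the interference.* Let $\chi_n$ be the difference between the $n$-th terms of $g$ and $g_*$. Differentiating $H^{-2}\varphi'((x-b)/H)$ with respect to $b$ and $H$, and using (17), gives

$$|\chi_n'(x)|\le Cen^{1/3}\Delta_n^{-3}\exp(-|x-u_n|/\Delta_n).$$

Since $n^{1/3}M_n^{8/15}\le\varepsilon M_n$, Lemma 2 and (19) yield

$$\Big\|\sum_t(g-g_*)(u_t)v_t\Big\|\le Ce\sum_n\frac{n^{1/3}M_n^{8/15}}{\Delta_n^2}\le C\varepsilon e\Lambda.\tag{21}$$

*Contraction.* If the run is abandoned at this step, then $\Lambda\le CN/\varepsilon^2$ by (19). Otherwise $\Lambda\ge cN/\varepsilon^2$, and the denominator of (12) differs from 1 by at most $C\sqrt{N/\Lambda}\le C\varepsilon$. Then (11) and (19)–(21) give

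$$\|\theta^+\|\le e/2+C\varepsilon^{-1}\Lambda^{-1/2}.\tag{22}$$

The last term is at most $C\varepsilon^2r_*$ by (16), and also at most $C/\sqrt N$. So both $e\le2r_*$ and $e\le r_0$ persist.

Together with step E, this leaves two possibilities for a run. Either it is abandoned and $\Lambda\le CN/\varepsilon^2$, or it returns $(\mathbf w,R)$ with

$$\|\mathbf w-\mathbf w_*\|\le\frac C\varepsilon\Big(\frac{2^{-L}}{\sqrt N}+R^{-1/2}\Big),\qquad R^{-1/2}\le C\Big(\frac{2^{-L}}{\sqrt N}+\Lambda^{-1/2}\Big).\tag{23}$$

The second bound follows from (15) if the last step is a zoom step, and from (19) otherwise.

### G. Completion of the proof of Proposition 1

Choose the sign of $\mathbf w_*$ to agree with $\mathbf w_0$. By (23) and assumption (ii), every cube with $K\ge K_0$ contains $\mathbf w_*$. The final box therefore lies in the cube of level $K_0$, and its centre is within $2\sqrt d\,\lambda_{K_0}$ of $\mathbf w_*$.

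Fix $K=K_0$, and let $\Lambda^\pm$ be the sums $\Lambda_K$ for $\pm\mathbf u$. Since $R_K$ is the largest of the candidate values, the output satisfies, for large $N$,

$$\|\theta\|^2\le C\Big(\frac{4^{-L}}N+\frac1{N+\Lambda^++\Lambda^-}\Big).$$

The output signal is proportional to $(1-\theta^TT\gamma)u_t+(T\theta)^T(\xi_t-\bar\xi)$, so $\mathrm{ISR}\le C\hat\sigma^2\|\theta\|^2$. Moreover $\Lambda^\pm=\hat\sigma^2\Lambda_s^\pm$, where $\Lambda_s^\pm$ are computed from the unnormalized source. Markov's inequality gives $\hat\sigma^2\le4/\delta$ with probability at least $1-\delta/4$. Consequently,

$$\mathrm{ISR}\le C\Big(\frac{4^{-L}}N+\frac1{N+\Lambda_s^++\Lambda_s^-}\Big).\tag{24}$$

Represent the source samples as $Q(U_t)$ with i.i.d. uniform $U_t$, and let $U_{(k)}$ be their increasing order statistics. For $n\le N/8$, Chebyshev's inequality for binomial counts gives

$$U_{(n)}\ge\frac n{2N},\qquad U_{(2n)}\le\frac{4n}N,$$

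except with probability $O(1/n)$. For large $K_0$, these bounds and their mirror images hold for all such $n\in\mathcal N_K$ with probability at least $1-\delta/4$.

On this event, for $x\in[n/(4N),n/(2N)]$ with $x\le1/32$,

$$Q(U_{(2n)})-Q(U_{(n)})\le Q(16x)-Q(x).$$

These intervals have length $n/(4N)$ and cover $[K/N,1/32]$. Integrating, and doing the same at the upper edge, gives

$$NJ(K/N)\le N+\Lambda_s^++\Lambda_s^-.$$

With (24) this proves (7). The excluded events have total probability at most $2\delta$, and none of them depends on $L$. ∎

### H. Proof of Proposition 2

Condition (8) says that $|(\log q)'(x)|\le\Gamma/\min(x,1-x)$. Thus $q$ changes by a factor of at most $2^\Gamma$ on any interval $[x,2x]\subset(0,1/2]$, and likewise near 1.

In particular $Q(16x)-Q(x)=\int_x^{16x}dz/q(z)\le Cx/q(x)$ for $x\le1/32$. Also, the part of (9) over $[1/32,1/2]$ is at most $C$ times the part over $[1/64,1/32]$. With constants depending only on $\Gamma$, we obtain

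$$J(p)\ge c\kappa(p),\qquad \kappa(p/2)\le C\kappa(p)\qquad(p\le1/64).\tag{25}$$

**(a)** By (25), $\kappa(1/N)$ grows at most polynomially, so $4^{-L}\kappa(1/N)\to0$. Also $J(C/N)\ge c\kappa(1/N)$ for each fixed $C$ and large $N$. Now apply Proposition 1 for each $\delta$.

**(b)** We use Le Cam's Hellinger method. Let $\chi(x)$ be 0 for $\min(x,1-x)\le p$, be 1 for $\min(x,1-x)\ge2p$, and be linear in between. Put $\phi=\sqrt f\,\chi(F)$. In $L^2(\mathbb R)$,

$$\|\sqrt f-\phi\|^2\le4p,\qquad \|\phi'\|^2=\int_0^1\big(\tfrac12q'\chi+q\chi'\big)^2dx\le C\kappa(p).$$

Hence, for every shift $\tau$,

$$\|\sqrt{f(\cdot-\tau)}-\sqrt f\|^2\le C_1\tau^2\kappa(p)+32p.\tag{26}$$

Take

$$m=\lceil2/\delta\rceil,\qquad p=\frac{\delta^2}{256N},\qquad \vartheta^2=\frac{\delta^2}{8C_1N\kappa(p)}.$$

For $j=0,\dots,m$, let $P_j$ be the law of the data when $x_1=s_1+(j\vartheta/m)s_2$ and $x_\ell=s_\ell$ for $\ell\ge2$.

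Condition on $s_2,\dots,s_d$, apply (26), and use $Es_2^2=1$. Squared Hellinger distance is subadditive over independent samples, so its value between $P_j$ and $P_0$ is at most $\delta^2/4$. Their total variation distance is thus at most $\delta/2$.

Let $(a_1,\dots,a_d)$ be the estimated de-mixing row. Under $P_j$ we have $G_2/G_1=a_2/a_1+j\vartheta/m$. The events

$$\mathcal E_j=\{a_1\ne0,\ |a_2/a_1+j\vartheta/m|<\vartheta/(2m)\}$$

are disjoint. Some $j$ therefore has $P_0(\mathcal E_j)\le1/m$, and then $P_j(\mathcal E_j)\le\delta$. Outside $\mathcal E_j$,

$$\mathrm{ISR}\ge\frac{\vartheta^2}{4m^2}\ge\frac{c(\delta,\Gamma)}{N\kappa(1/N)},$$

where the last inequality follows from (25). ∎
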